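\documentclass[final,5p,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clr}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sign}{sign}

\journal{ArXiv}

\begin{document}

\begin{frontmatter}

\title{Short convergence proof for energy-saving sub-optimal sliding
mode control with corrected threshold conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy-saving \emph{sub-optimal} sliding mode control (SMC) of
Ruderman, Pisano and Usai switches the actuator off between two
thresholds, set by $\beta_1$ and $\beta_2$. Its convergence analysis
is reduced here to one work--energy inequality. As in the original
work, the plant is a double integrator, the perturbation is bounded
by a constant $\Phi$ below the control magnitude $U$, and the extreme
values of the sliding variable are detected exactly. Under the
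original threshold conditions, the inequality gives the best
contraction factor of the extreme values and a fuel bound. It also
gives finite-time convergence when the perturbation is constant
within each control-off phase. For arbitrary bounded perturbations,
the original convergence claim is shown to be false as stated. It
becomes true precisely when $U(1-\beta_1)\geq\Phi(1-\beta_2)$ is
added, and the original time and fuel estimates then hold with a
corrected contraction factor. Explicit trajectories show that both
corrections are needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Second-order sliding mode control (SMC), see \cite{levant1993},
\cite{shtessel2014}, brings a sliding variable $\sigma$ and its
derivative to zero in finite time despite bounded perturbations. The
sub-optimal algorithm \cite{bartolini1997}, \cite{bartolini2003} does
so without measuring $\dot\sigma$. It reverses the control when
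$\sigma$ passes a fixed fraction of its last extreme value. Following
the idea of fuel-optimal control \cite{athans1964}, Ruderman, Pisano
and Usai \cite{rpu2023} replaced this fraction by two, $\beta_1$ and
$\beta_2$, and turned the control off in between. Their main result
asserts global finite-time convergence for $\beta_1+\beta_2>2\Phi/U$,
together with explicit bounds on the convergence time and the fuel.
Here $U$ is the control magnitude and $\Phi<U$ bounds the
perturbation.

Two features of their proof motivate the present work. First, it is
long. It joins parabolic arcs through four peaking points and along
two branches, in about thirty displayed equations
\cite[Sections~3.2, 3.3]{rpu2023}. The later accounts
\cite{ruderman2024}, \cite{ruderman2025} refer back to this
derivation, and we know of no other. Second, the worst-case
perturbations are selected in advance, and it is not proved that they
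dominate all others.

We give a proof which computes no arcs and selects no worst case.
Between two extreme values, the control is the force of a piecewise
linear potential, and the work of the perturbation is at most $\Phi$
times the distance traveled. The contraction, the time bound and the
fuel bound are all read off from the resulting inequality. The
ingredients are classical. The division into reaching cycles and the
final geometric series are those of \cite{bartolini1997},
\cite{bartolini2003}, \cite{rpu2023}. Majorant phase curves appear in
\cite{levant1993}, and the sum of kinetic energy and a relay potential
is a standard Lyapunov function for the twisting controller
\cite{orlov2005}.

The result of \cite{rpu2023} cannot be proved word for word, because
it is false in two respects. A damping perturbation can hold the state
in the control-off zone forever, unless
$U(1-\beta_1)\geq\Phi(1-\beta_2)$. Also, the contraction factor of
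\cite{rpu2023} can be too small, and then its time and fuel bounds can
fail. We prove the result with this one condition added and with the
exact contraction factor. The condition is necessary, and the
remaining constants are no larger than the original ones. The
contraction and the fuel bound do not require the added condition.

Section \ref{sec:2} fixes the setting and recalls the claim of
\cite{rpu2023}. Section \ref{sec:3} states and proves the theorem and
derives the energy saving from it. Section \ref{sec:4}, which is not
needed for the proof, shows that the conditions and the contraction
factor are exact. Examples follow in Section \ref{sec:5}, and
conclusions in Section \ref{sec:6}.

\section{Preliminaries}
\label{sec:2}

The sliding variable obeys
\begin{equation}\label{eq:plant}
\ddot\sigma=u+f, \qquad |f|\leq\Phi, \qquad 0<\Phi<U.
\end{equation}
The perturbation $f$ may depend on time and state, and only needs to
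be measurable along the solution. A solution is a function $\sigma$ on
$[0,\infty)$ whose derivative is locally absolutely continuous and
which satisfies \eqref{eq:plant} almost everywhere. As usual,
$\sign(0)$ may take any value in $[-1,1]$.

Let $t_{M_1}\geq0$ be the first zero of $\dot\sigma$. For
$t\geq t_{M_1}$, the \emph{extreme value} $\sigma_M(t)$ is the value
of $\sigma$ at the most recent zero of $\dot\sigma$, cf.
\cite[Eq.~(13)]{ruderman2025}. The control of \cite{rpu2023} is
$u=-U\sign(\sigma-\sigma(0))$ before $t_{M_1}$, and afterwards
\begin{equation}\label{eq:control}
u=-\frac U2\sign(\sigma-\beta_1\sigma_M)
  -\frac U2\sign(\sigma-\beta_2\sigma_M).
\end{equation}
Throughout, $0\leq\beta_1<1$ and $-1<\beta_2\leq\beta_1$. The case
$\beta_2=\beta_1$ is the \emph{conventional} sub-optimal SMC. We write
\[
a=1-\beta_1,\qquad b=1-\beta_2,\qquad 0<a\leq b<2.
\]

Before $t_{M_1}$, the difference $\sigma-\sigma(0)$ has the sign of
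$\dot\sigma$. Hence $|\dot\sigma|$ decreases at a rate of at least
$U-\Phi$, and
\begin{equation}\label{eq:init}
t_{M_1}\leq|\dot\sigma(0)|/(U-\Phi).
\end{equation}

Next, let $t_{M_i}$ be a zero of $\dot\sigma$ with
$\sigma_{M_i}=\sigma(t_{M_i})\neq0$. Shortly afterwards, both $\sigma$
and $\sigma_M$ are close to $\sigma_{M_i}$. Thus
$u=-U\sign\sigma_{M_i}$, and $\sigma$ moves strictly toward zero. The
next zero $t_{M_{i+1}}$ of $\dot\sigma$ is therefore well defined,
with $t_{M_{i+1}}=\infty$ if there is none. The interval between these
instants is a \emph{reaching cycle}, called \emph{completed} if
$t_{M_{i+1}}<\infty$. The sequence is terminated if a cycle is not
completed or an extreme value equals zero. In every case we put
$T_c=\sup_i t_{M_i}\leq\infty$.

\subsection*{Problem under consideration}

The assertion of \cite{rpu2023} is that
\begin{equation}\label{eq:C}
\beta_1+\beta_2>2\Phi/U
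\end{equation}
makes the extreme values contract and the state converge, with
\begin{equation}\label{eq:old}
T_c\leq t_{M_1}+
\frac{\max\{\Omega_1,\Omega_2\}}{1-\sqrt{\max\{\eta_1,\eta_2\}}}
\sqrt{2|\sigma_{M_1}|}.
\end{equation}
In our notation, the constants of
\cite[Eqs.~(35), (36), (43), (44)]{rpu2023} are
\begin{align}
&\max\{\Omega_1,\Omega_2\}
 =\tilde\Omega+\frac{\sqrt{Ua+\Phi b}}{\Phi},\notag\\
&\tilde\Omega=\sqrt{\frac{a}{U-\Phi}}
 +\frac{\sqrt{Ua+\Phi b}}{U-\Phi},\label{eq:on}\\
&\eta_1=\Bigl|1-\frac{U(a+b)-2\Phi(b-a)}{U-\Phi}\Bigr|,\notag\\
&\eta_2=\Bigl|1-\frac{U(a+b)}{U-\Phi}\Bigr|.\notag
\end{align}
The control-on time after $t_{M_1}$ is estimated in the same way, with
$\tilde\Omega$ alone in the numerator. Energy saving is understood as
this estimate being smaller than the one for the conventional
sub-optimal SMC with the same $\beta_1$. Our task is to prove these
statements, corrected where they fail.

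\section{Analysis of energy-saving sub-optimal SMC}
\label{sec:3}

\subsection{Main result}
\label{sec:3:1}

Define
\begin{align}
d_-&=\min\Bigl\{\frac{Ua}{\Phi},\frac{U(a+b)}{U+\Phi}\Bigr\},\quad
d_+=\frac{U(a+b)}{U-\Phi},\label{eq:d}\\
\eta&=\max\{1-d_-,\,d_+-1\},\quad
\bar\Omega=\frac{b-a}{\sqrt{(U-\Phi)a}}.\label{eq:eta}
\end{align}
Since $0<d_-<d_+$, we have $\eta>0$. Moreover, $\eta<1$ is equivalent
to $d_+<2$, which is \eqref{eq:C}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:C}. Every solution of the closed loop of Section
\ref{sec:2}, from any initial state, has the following properties.
\begin{itemize}
\item[(i)] Each completed cycle satisfies
$|\sigma_{M_{i+1}}|\leq\eta|\sigma_{M_i}|$.
\item[(ii)] With $J=\tilde\Omega/(1-\sqrt\eta)$, the fuel satisfies
\begin{equation}\label{eq:fuel}
\int_{t_{M_1}}^{T_c}|u|\,dt\leq UJ\sqrt{2|\sigma_{M_1}|}.
\end{equation}
\item[(iii)] Suppose in addition that either
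\begin{equation}\label{eq:N}
U(1-\beta_1)\geq\Phi(1-\beta_2),
\end{equation}
or $f$ is constant within each control-off phase. Then
$\sigma(t)=\dot\sigma(t)=0$ for all $t\geq T_c$, and
\begin{equation}\label{eq:time}
T_c\leq t_{M_1}+\frac{\tilde\Omega+\bar\Omega}{1-\sqrt\eta}
\sqrt{2|\sigma_{M_1}|}.
\end{equation}
\end{itemize}
\end{thm}

The second alternative in (iii) includes the piecewise constant
perturbations for which the arcs in \cite{rpu2023} are computed. The
next two subsections contain the whole proof.

\subsection{Proof of contraction}
\label{sec:3:2}

In one cycle, use the relative distance traveled, a scaled time, and
the corresponding speed,
\[
x=1-\frac{\sigma}{\sigma_{M_i}},\qquad
s=\frac{t-t_{M_i}}{\sqrt{|\sigma_{M_i}|}},\qquad
v=\frac{dx}{ds}.
\]
Then $x=v=0$ at the start, and $v>0$ inside the cycle. The control
accelerates for $x<a$, is off for $a<x<b$, and brakes for $x>b$. That
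is,
\begin{equation}\label{eq:W}
\frac{dv}{ds}=W'(x)+h,\quad W(x)=U\min\{x,a,a+b-x\},
\end{equation}
where $h=-f\sign\sigma_{M_i}$. Multiply by $v$ and integrate. Since
$|\int hv\,ds|\leq\Phi x$, we obtain the work--energy inequality
\begin{equation}\label{eq:key}
\boxed{\;W(x)-\Phi x\;\leq\;\tfrac12v^2\;\leq\;W(x)+\Phi x.\;}
\end{equation}
By \eqref{eq:d} and \eqref{eq:W}, the function $W(x)\pm\Phi x$ is
positive on $(0,d_\pm)$ and negative beyond $d_\pm$. So the motion
cannot pass $d_+$ and cannot stop before $d_-$. A completed cycle thus
ends at some $x\in[d_-,d_+]$, where
$|\sigma_{M_{i+1}}/\sigma_{M_i}|=|1-x|\leq\eta$. This proves (i).

\subsection{Reaching and convergence time}
\label{sec:3:3}

We bound the duration of each phase in the time $s$. The cycle need
not be completed, and a phase which is not reached has duration zero.

The accelerating phase starts from rest and has $dv/ds\geq U-\Phi$, so
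it lasts at most $\sqrt{2a/(U-\Phi)}$. The braking phase starts with
$v\leq\sqrt{2(Ua+\Phi b)}$, by \eqref{eq:key}, and has
$dv/ds\leq-(U-\Phi)$. By \eqref{eq:on}, these two phases together last
at most $\sqrt2\,\tilde\Omega$.

The control-off phase, present if $a<b$, is entered with
$v\geq v_0=\sqrt{2(U-\Phi)a}$. Under \eqref{eq:N}, the affine lower
bound $Ua-\Phi x$ in \eqref{eq:key} equals $v_0^2/2$ at $a$ and is
nonnegative at $b$. Hence $v^2\geq v_0^2(b-x)/(b-a)$, and the duration
is
\[
\int\frac{dx}{v}\leq\frac1{v_0}\int_a^b\sqrt{\frac{b-a}{b-x}}\,dx
=\frac{2(b-a)}{v_0}=\sqrt2\,\bar\Omega.
\]
If instead $f$ is constant in this phase, then $v$ is positive and
affine in $s$. Its mean since entry is at least $v_0/2$, which gives
the same bound.

Durations in $t$ are obtained by multiplying by
$\sqrt{|\sigma_{M_i}|}$, and (i) gives
\[
\sum_i\sqrt{|\sigma_{M_i}|}\leq
\frac{\sqrt{|\sigma_{M_1}|}}{1-\sqrt\eta}.
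\]
This proves \eqref{eq:fuel} and \eqref{eq:time}. In case (iii), all
cycles are completed, so $\sigma_{M_i}$ reaches or tends to zero.
Since $\dot\sigma(t_{M_i})=0$, continuity gives
$\sigma(T_c)=\dot\sigma(T_c)=0$.

To see that the state stays there, fix $T>T_c$ and let $(r,r')$ be a
component of the open set $\{t\in(T_c,T):\dot\sigma(t)\neq0\}$. Then
$\dot\sigma(r)=0$. Also $\sigma(r)\neq0$, for otherwise
$u=-U\sign\dot\sigma$ on $(r,r')$ and $|\dot\sigma|$ would decrease
from zero. So \eqref{eq:key} applies from $r$ on, and
$0\leq x\leq d_+<2$ gives $\sigma(r')^2\leq\sigma(r)^2$. Summing over
the components yields
$\sigma(T)^2=\int_{T_c}^T2\sigma\dot\sigma\,dt\leq0$. Theorem
\ref{thm:main} is proved. \qed

\subsection{Energy-saving parameters}
\label{sec:3:4}

For $\beta_2=\beta_1$, condition \eqref{eq:N} holds automatically and
$\bar\Omega=0$, so the conventional sub-optimal SMC needs no separate
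calculation. Let $\hat J$ be its value of $J$, for the same $\beta_1$.
Its convergence time after $t_{M_1}$ is at most
$\hat J\sqrt{2|\sigma_{M_1}|}$. By \eqref{eq:fuel}, the design
constraint $J<\hat J$ keeps the control-on time of the energy-saving
SMC below this bound. This is the guarantee of
\cite[Section~3.4]{rpu2023}, with the corrected contraction factor.

There, feasibility of the constraint is examined numerically. It can
also be seen directly. Under \eqref{eq:N}, we have
$d_-=U(a+b)/(U+\Phi)$, and comparing $d_-+d_+$ with $2$ gives
\begin{equation}\label{eq:cases}
\eta=\begin{cases}
1-d_-,&\text{if }\beta_1+\beta_2\geq1+\Phi^2/U^2,\\
d_+-1,&\text{if }\beta_1+\beta_2\leq1+\Phi^2/U^2.
\end{cases}
\end{equation}

\begin{clr}\label{clr:save}
Let $\beta_2<\beta_1$ satisfy \eqref{eq:N} and
$\beta_1+\beta_2\geq1+\Phi^2/U^2$. Then \eqref{eq:C} holds and
\[
J\leq\sqrt{\frac{2a}{a+b}}\;\hat J<\hat J.
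\]
\end{clr}

\begin{proof}
Condition \eqref{eq:C} follows from $1+\Phi^2/U^2>2\Phi/U$. Both
controllers fall under the first case of \eqref{eq:cases}, where
$J=\tilde\Omega(1+\sqrt\eta)/d_-$. Put $\lambda=(a+b)/(2a)>1$. Passing
from the conventional controller to the energy-saving one multiplies
$d_-$ by $\lambda$ and decreases $\eta$. It multiplies $\tilde\Omega$
by at most $\sqrt\lambda$, because $Ua+\Phi b\leq\lambda(U+\Phi)a$.
\end{proof}

\section{Loss of convergence due to perturbations}
\label{sec:4}

\begin{prop}\label{prop:sharp}
Let $\sigma(0)\neq0$ and $\dot\sigma(0)=0$. Some admissible
perturbation gives $|\sigma_{M_2}|=\eta|\sigma_{M_1}|$. If
\eqref{eq:C} or \eqref{eq:N} fails, some admissible perturbation gives
a solution which does not tend to the origin.
\end{prop}

\begin{proof}
Take $f=\pm\Phi\sign\dot\sigma$, so that $h=\pm\Phi$. The duration
bounds for a single cycle in Section \ref{sec:3:3} do not use
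\eqref{eq:C}, so every cycle is completed. Now $v^2/2=W(x)\pm\Phi x$,
and every cycle ends at $x=d_\pm$. Thus $\eta$ is attained. If
\eqref{eq:C} fails, then $d_+\geq2$. For the upper sign, each cycle is
then a scaled copy of the preceding one, with no smaller amplitude or
duration, which excludes convergence.

If \eqref{eq:N} fails, choose $c\in(Ua/b,\Phi]$, so that $a<Ua/c<b$.
Choose a small $\varepsilon>0$ such that
\[
x_\pm=(Ua\pm\varepsilon^2/2)/c
\]
both lie in $(a,b)$ and $x_+\neq1$. Apply $h=-c$ until $x=x_-$, where
$v=\varepsilon$ because $v^2/2=Ua-cx$. From then on, apply the viscous
damping $h=-cv/\varepsilon$. The speed decays exponentially without
vanishing, and $x$ increases to $x_-+\varepsilon^2/c=x_+<b$. No new
extreme value occurs, the control stays off, and
$\sigma\to(1-x_+)\sigma(0)\neq0$.
\end{proof}

Together with Theorem \ref{thm:main}, this shows that global
finite-time convergence for all admissible perturbations holds
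\emph{if and only if} both \eqref{eq:C} and \eqref{eq:N} hold. The
last perturbation is continuous and bounded by $c$, which can be
chosen below $\Phi$. Assuming continuity or $|f|<\Phi$ therefore does
not remove the need for \eqref{eq:N}.

\begin{rmk}
Theorem \ref{thm:main} loses nothing in the constants. Condition
\eqref{eq:N} reads $\Phi(b-a)\leq(U-\Phi)a$, so it implies
\[
\tilde\Omega+\bar\Omega\leq
\tilde\Omega+\frac{\sqrt{(U-\Phi)a}}{\Phi}
<\max\{\Omega_1,\Omega_2\}.
\]
Also, $\eta$ is the least valid contraction factor. Hence, under
\eqref{eq:C} and \eqref{eq:N}, the theorem implies \eqref{eq:old} and
the original fuel bound whenever $\max\{\eta_1,\eta_2\}$ is a valid
contraction factor. This includes the second case of \eqref{eq:cases},
where $\eta=\eta_2$. The term missing from \cite{rpu2023} is $1-d_-$,
which belongs to a perturbation opposing the motion throughout the
cycle.
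\end{rmk}

\section{Numerical examples}
\label{sec:5}

In all examples, $U=1$ and $\dot\sigma(0)=0$. The numbers are
evaluations of closed formulas, and no simulation is involved.

\subsection{Stalling in the control-off phase}

The parameters $\Phi=0.3$, $\beta_1=0.83$, $\beta_2=0.32$ are taken
from \cite[Section~5.2]{rpu2023}, where a slow drift between the
thresholds was observed for them. They satisfy \eqref{eq:C} but not
\eqref{eq:N}, since $0.17<0.204$. Start from $\sigma(0)=1$ with
$f=0.3$. At some time $t_*$ the state is
$(\sigma,\dot\sigma)=(0.5,-0.2)$. With $f=-1.5\,\dot\sigma$
afterwards,
\[
\sigma(t)=\tfrac{11}{30}+\tfrac{2}{15}\,e^{-1.5(t-t_*)},
\]
and the threshold $0.32$ is never reached.

The positivity proviso following \cite[Eq.~(26)]{rpu2023} does not
exclude this, since the radicand there equals $0.068$. Its stricter
reading $1-2\beta_1+\beta_2>0$ does not suffice either. That reading
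and \eqref{eq:C} both hold for $\Phi=0.6$, $\beta_1=0.8$,
$\beta_2=0.65$, while \eqref{eq:N} fails.

\subsection{Original versus corrected estimates}

Let $\sigma(0)=1/2$ and $f=-\Phi\sign\dot\sigma$, and assume
\eqref{eq:C} and \eqref{eq:N}. Each cycle multiplies the extreme value
by $1-d_-$. Braking starts at $v=\sqrt{2(Ua-\Phi b)}$ and proceeds at
the rate $U+\Phi$. The total control-on time is therefore exactly
\begin{equation}\label{eq:exact}
\frac{1}{1-\sqrt{|1-d_-|}}
\Biggl(\sqrt{\frac{a}{U-\Phi}}
+\frac{\sqrt{Ua-\Phi b}}{U+\Phi}\Biggr).
\end{equation}
Adding $\bigl(\sqrt{(U-\Phi)a}-\sqrt{Ua-\Phi b}\,\bigr)/\Phi$ inside
the bracket gives $T_c$.

Table \ref{tab:1} shows a case where the original contraction, fuel
and time estimates all fail, although \eqref{eq:C} and \eqref{eq:N}
hold. These parameters also meet the original design constraint, since
the estimate of \cite{rpu2023} for the conventional controller is
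$2.15>2.13$.

\begin{table}[!h]
\caption{Bounds and actual values (rounded) for $\Phi=0.4$,
$\beta_1=0.71$, $\beta_2=0.70$, $f=-\Phi\sign\dot\sigma$}
\label{tab:1}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
 & Ref.~\cite{rpu2023} & Actual & Theorem \ref{thm:main}\\
\hline\hline
Contraction factor & 0.030 & 0.579 & 0.579\\
Control-on time    & 2.13  & 4.13  & 7.36\\
Convergence time   & 4.07  & 4.19  & 7.46\\
\hline
\end{tabular}
\end{table}

\subsection{Fuel saving against the conventional controller}

The parameters $\Phi=0.3$, $\beta_1=0.83$, $\beta_2=0.45$ satisfy the
assumptions of Corollary \ref{clr:save}. From $\sigma(0)=1/2$, the
state converges in finite time for every admissible perturbation, with
a control-on time of at most $J<3.98$. By \eqref{eq:exact} with $b=a$,
the conventional controller with the same $\beta_1$ is on for more
than $5.38$ time units under $f=-\Phi\sign\dot\sigma$. In this
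example, the worst-case fuel itself is reduced, and not only its
estimate.

\section{Conclusions}
\label{sec:6}

The convergence analysis of the energy-saving sub-optimal SMC for the
plant \eqref{eq:plant} was derived from the single inequality
\eqref{eq:key}. Its upper side limits the overshoot and gives the
known condition \eqref{eq:C}. Its lower side gives the least progress
per cycle and the additional condition \eqref{eq:N}, which carries the
state across the control-off zone. The two conditions together are
necessary and sufficient for global finite-time convergence under all
perturbations bounded by $\Phi$. Threshold optimization should
therefore include \eqref{eq:N} and use the factor $\eta$ of
\eqref{eq:eta}. Exact detection of the extreme values and an ideal
actuator were assumed. The approximate chattering analysis of
\cite[Section~4]{rpu2023} is a separate matter and was not revisited.

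\end{document}
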